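# The Randomized Complexity of Jacobian Reuse Along a Regular Newton Path

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-step Newton and Levenberg–Marquardt methods use one Jacobian for several steps. We determine, up to constant factors, how much such reuse can save, even with randomization. The problems are square systems of $n$ equations whose Jacobian is Lipschitz continuous and nonsingular along the Newton path. Let $h\ge1$ bound the scaled initial residual, let $\varepsilon\le 1/4$ be the scaled tolerance, and put $H=h+\log\log(1/\varepsilon)$. Suppose that $n$ exceeds an absolute constant and $h\le e^{n/10}$. We prove that every randomized algorithm that solves all such problems with $N_J\ge 1$ Jacobians and $N_F$ function values satisfies $N_J+N_F/p\ge cH/\log p$ for all $2\le p\le n$. A deterministic nested multi-step algorithm attains this bound. In particular, the optimal value of $N_F+nN_J$ is of order $n+nH/\log n$. The lower bound rests on a decay theorem for a random path of well-conditioned matrices: the help that a known initial matrix gives to adaptive matrix–vector products decreases exponentially along the path.

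**Keywords** Nonlinear equations · Multi-step methods · Jacobian reuse · Randomized lower bounds

**Mathematics Subject Classification** 65H10 · 65H20 · 65Y20 · 68Q17

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a Lipschitz continuous Jacobian $J$. We are interested in the number of evaluations of $F$ and $J$ needed to solve

$$F(x)=0. \tag{1.1}$$

A Jacobian usually costs much more than a function value. Multi-step methods therefore compute several steps

$$d_k=-(G^TG+\lambda I)^{-1}G^TF(x_k) \tag{1.2}$$

from the same, previously evaluated, Jacobian $G$. For $\lambda=0$ this is Shamanskii's method [16], whose efficiency was studied by Brent [2]. With $p$ steps per Jacobian it has local order $p+1$. Fan [8] obtained this order for the Levenberg–Marquardt (LM) method under a local error bound. Fan, Huang and Pan [9] let a reduction ratio decide when $G$ is replaced, and compared methods by the cost $N_F+nN_J$, where $N_F$ and $N_J$ count function and Jacobian evaluations.

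Behind any replacement rule lies the question of how long a Jacobian can remain useful. We study it for all algorithms, starting far from a solution. Norms are Euclidean or spectral, and $\log$ has base 2.

Suppose that $J$ is $L$-Lipschitz on $\mathbb R^n$. Suppose also that there is a continuous *Newton path* $z$ with

$$z(0)=x_0,\qquad F(z(s))=(1-s)F(x_0),\qquad \|J(z(s))^{-1}\|\le 1/\mu,\qquad 0\le s\le1. \tag{1.3}$$

This is the usual setting of continuation and damped Newton methods [6]. Replacing $F$ by

$$x\mapsto (L/\mu^2)\,F\big(x_0+(\mu/L)x\big) \tag{1.4}$$

gives $x_0=0$ and $L=\mu=1$. Let $\mathcal F(n,h)$ be the class of these scaled problems with $\|F(0)\|\le h$. Throughout,

$$h\ge1,\qquad 0<\varepsilon\le 1/4,\qquad H=h+\log\log(1/\varepsilon).$$

An *algorithm* queries $F$ or $J$ at arbitrary points. Each query is a measurable function of the earlier answers and a random seed. Arithmetic is exact, and computation and memory are free. The algorithm makes at most $N_F$ function queries and $N_J$ Jacobian queries. It is always charged for $J(0)$, so $N_J\ge1$. It *solves* a class if, for each $F$ in the class, it returns $x$ with $\|F(x)\|\le\varepsilon$ with probability at least $1/2$.

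**Theorem 1.1**

(a) *For all $n$ and every integer $t\ge1$, a deterministic algorithm solves $\mathcal F(n,h)$ with*

$$N_J\le\lceil 48H/t\rceil,\qquad N_F\le(2^t-1)\lceil 48H/t\rceil. \tag{1.5}$$

(b) *There are absolute constants $c>0$ and $n_0$ such that, if $n\ge n_0$ and $h\le e^{n/10}$, every randomized algorithm that solves $\mathcal F(n,h)$ satisfies*

$$N_J+\frac{N_F}{p}\ \ge\ \frac{cH}{\log p}\qquad\text{for all } p\in[2,n]. \tag{1.6}$$

In this range, $p$ function values per Jacobian thus save a factor of order $\log p$ in Jacobians. No replacement rule, secant update or random sketch saves more in the worst case. Part (b) is the main contribution.

Damped Newton and Gauss–Newton methods need $O(H)$ Jacobians on regular problems [6, 15]. Yudin and Gasnikov [18] proved, with a single equation, that order $h$ is necessary for methods that stay in the span of the Jacobian rows seen so far. For a square nonsingular system, one Jacobian already spans the whole space, so a different argument is needed.

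Lazy Hessians [7] and the Gram-reduced LM method [13] obtain global savings from reusing a matrix. However, they need a fresh gradient, here $J^TF$, at every step. It is remarked in [13] that methods of the form (1.2) lack a global theoretical advantage. Bounds on the local order of deterministic methods without memory are given in [3].

Function values provide products with $J$ but not with $J^T$. Without the transpose, even a perfectly conditioned linear system can require order $n$ products [5]. In our setting, however, the algorithm knows an earlier Jacobian and can probe all the intermediate ones, and part (a) shows that this helps. Moreover, against a randomized algorithm one cannot hide directions by choosing them orthogonal to the queries. We use instead a symmetry of a random matrix path that survives every adaptive choice of queries. The idea of twisting a chain by its symmetry group comes from statistical mechanics [14]. The device of hiding a path in a narrow tube goes back to Hirsch, Papadimitriou and Vavasis [12].

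Section 2 gives the algorithm and proves part (a). Section 3 proves the decay theorem. Section 4 derives part (b) and its consequences, and Sect. 5 concludes.

## 2 A Nested Multi-step Algorithm and Global Convergence

In this section, we define the algorithm and bound its evaluations. Write $F_k=F(x_k)$ and $J_k=J(x_k)$. For an integer $M\ge1$, put

$$y_k=\max\{0,1-k/M\}\,F_0,\qquad g_k=y_{k+1}-F_k.$$

We construct maps $R_k$ that approximate $J_k^{-1}$. If $t$ divides $k$, we evaluate $J_k$ and set $R_k(b)=J_k^{-1}b$. Otherwise we set $R_k(0)=0$ and, for $b\ne0$,

$$d=R_{k-1}(b),\quad \eta=\frac{\|g_k\|}{\|b\|},\quad b'=b-\frac{F(x_k+\eta d)-F_k}{\eta},\quad R_k(b)=d+R_{k-1}(b'). \tag{2.1}$$

With exact products in place of differences, (2.1) is the update $R_k=2R_{k-1}-R_{k-1}J_kR_{k-1}$ of Ulm and Moser [11, 17]. Here it is applied recursively to vectors, as in the method of continuity [10, Theorem 5.2].

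**Algorithm 1** (A nested multi-step algorithm)

*Input:* $x_0=0$, $t\ge1$, $M=\lceil48h\rceil$, and $\bar k=M-1+\lceil\log\log(1/\varepsilon)\rceil$.

For $k=0,\dots,\bar k-1$:

1. Evaluate $F_k$. If $g_k=0$, return $x_k$.
2. If $t$ divides $k$, evaluate and factorize $J_k$.
3. Set $x_{k+1}=x_k+R_k(g_k)$.

Return $x_{\bar k}$.

Let $z_k=z(\min\{k/M,1\})$, so that $F(z_k)=y_k$, and let $\Delta=\|F_0\|/M\le1/48$. The inverse function theorem and (1.3) give $\|z_{k+1}-z_k\|\le\Delta$. Define $a_k=1/4$ for $k<M$ and $a_k=2a_{k-1}^2$ for $k\ge M$. Then $2a_k^2\le a_{k+1}\le1/4$ for all $k$.

**Lemma 2.1** *Let $F\in\mathcal F(n,h)$. Every iterate satisfies*

(i) $\|x_k-z_k\|\le1/16$;

(ii) $\|g_k\|\le a_k/8$, *and* $\Delta/2\le\|g_k\|\le3\Delta/2$ *if* $k<M$;

(iii) $\|J_kR_k(b)-b\|\le a_k\|b\|$ *for all $b$, provided $g_k\neq 0$.*

*Proof* The statements hold for $k=0$. Assume them for $k$, with $g_k\ne0$. By (i), $\|J_k^{-1}\|\le16/15$. Hence (iii) and (ii) give

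$$\|R_k(b)\|\le\tfrac43\|b\|,\qquad \|x_{k+1}-x_k\|\le a_k/6. \tag{2.2}$$

By Taylor's formula,

$$\|F_{k+1}-y_{k+1}\|\le a_k\|g_k\|+\tfrac89\|g_k\|^2\le\tfrac{10}9a_k\|g_k\|\le\tfrac13\|g_k\|. \tag{2.3}$$

If $k+1<M$, then $\|g_{k+1}\|$ differs from $\Delta$ by at most $\Delta/2$, and $3\Delta/2\le a_{k+1}/8$. If $k+1\ge M$, then $\|g_{k+1}\|=\|F_{k+1}-y_{k+1}\|\le\frac{10}{72}a_k^2\le a_{k+1}/8$. This proves (ii).

Let $\rho=\|x_{k+1}-z_{k+1}\|$. Then $\rho\le\frac1{16}+\frac1{24}+\frac1{48}=\frac18$. Expanding $F$ at $z_{k+1}$ and using (2.3) gives $\rho-\rho^2/2\le1/96$. Thus $\rho\le1/16$, which is (i).

Statement (iii) is immediate if $t$ divides $k+1$. Otherwise, (2.2) gives

$$\|J_{k+1}R_k(b)-b\|\le\tfrac{11}9a_k\|b\|\qquad\text{for all }b.$$

In (2.1), taken at index $k+1$, the difference quotient equals $J_{k+1}d+\xi$, where

$$\|\xi\|\le\eta\|d\|^2/2\le a_{k+1}\|b\|/9.$$

We have $b'=b-J_{k+1}d-\xi$ and $J_{k+1}R_{k+1}(b)-b=J_{k+1}R_k(b')-b'-\xi$. The norm of the last vector, divided by $\|b\|$, is at most

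$$\tfrac{11}9a_k\left(\tfrac{11}9a_k+\tfrac19a_{k+1}\right)+\tfrac19a_{k+1}\le\left(\tfrac{121}{162}+\tfrac{47}{324}\right)a_{k+1}\le a_{k+1}.\qquad\square$$

*Proof of Theorem 1.1(a)* By (ii), $g_k=0$ occurs only if $F_0=0$, or if $k\ge M$ and $F_k=0$. So an early return gives a solution. For $j\ge1$, (ii) gives $\|F_{M-1+j}\|\le a_{M-1+j}=2^{-2^j-1}$. Hence $\|F_{\bar k}\|\le\varepsilon$. Also $\bar k\le48H$.

If $k\equiv s\pmod t$ with $0\le s<t$, one application of $R_k$ uses at most $2^s-1$ new function values. Including $F_k$, iteration $k$ uses at most $2^s$. A cycle of $t$ iterations therefore uses one Jacobian and at most $2^t-1$ function values. $\square$

## 3 Decay of the Information in an Old Jacobian

In this section, we define a random path of matrices, prove an estimate for random rotations, and then obtain the decay theorem.

### 3.1 A Random Path of Matrices

Let $m\ge4$, let $q\ge2$ be even, and put $\beta=64m$. Define a Markov chain of $m\times m$ matrices $B_0=I,B_1,\dots,B_q$. For odd $j$, let

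$$B_j=B_{j-1}+\tfrac18E_j, \tag{3.1}$$

where $E_j$ has independent $N(0,1/m)$ entries. For even $j$, draw $B_j$ from the orthogonal group $O(m)$ with density

$$U\mapsto \exp\big(\beta\operatorname{tr}(U^TB_{j-1})\big)/\zeta(B_{j-1}) \tag{3.2}$$

with respect to Haar probability measure. Here $\zeta$ is the normalizing factor.

**Lemma 3.1**

(i) *For each $j$, $\Pr(\|B_j-B_{j-1}\|>1/2)\le e^{-2m}$.*

(ii) *The law of $B=(B_1,\dots,B_q)$ has density proportional to*

$$w(B)=\prod_{j=1}^q\exp\big(\beta\operatorname{tr}(B_j^TB_{j-1})\big)$$

*with respect to a product $\nu=\nu_1\otimes\dots\otimes\nu_q$ of probability measures, each invariant under right multiplication by $O(m)$.*

*Proof* For odd $j$, (i) is the Gaussian bound $\Pr(\|E_j\|>2+s)\le e^{-ms^2/2}$ [4, Theorem II.13] with $s=2$.

Let $j$ be even. Both transitions commute with right multiplication by $O(m)$. So the conditional law of $\|B_j-B_{j-1}\|$ does not depend on the orthogonal matrix $B_{j-2}$, and we may compute it with $B_{j-2}$ Haar distributed. By Bayes' formula, (3.2) is then the conditional law of $B_{j-2}$ given $B_{j-1}$. Thus $(B_{j-1},B_j)$ has the law of $(B_{j-1},B_{j-2})$, and (i) follows from the odd case.

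For (ii), multiply the transition densities and use $\|B_j\|_F^2=m$ for even $j$. For even $j$, the factor $\nu_j$ is Haar measure. For odd $j$, it is proportional to $\exp(-\beta\|A\|_F^2/2)\,\zeta(A)^{-1}dA$. This measure is right invariant, and it is finite because $\zeta\ge1$ by Jensen's inequality. $\square$

### 3.2 Spread of a Tilted Rotation

**Lemma 3.2** *Let $D\ge2$ and $C\in\mathbb R^{D\times D}$. Let $Z\in O(D)$ have density proportional to $\exp(\operatorname{tr}(CZ))$ with respect to Haar measure. Then, for all unit vectors $a$ and $v$,*

$$\mathbb E\langle a,Zv\rangle^2\ge\frac1{40(D+\|C\|)}.$$

*Proof* Let $f$ be the density. Let $\Theta_s$ rotate a plane by the angle $s$, and let $\Pi$ be the projection onto that plane. Then $\Theta_s+\Theta_{-s}=2I-2(1-\cos s)\Pi$, and $|\operatorname{tr}(C\Pi Z)|\le2\|C\|$. The arithmetic–geometric mean inequality gives

$$f(\Theta_sZ)+f(\Theta_{-s}Z)\ge2e^{-\|C\|s^2}f(Z).$$

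The density of $y=Zv$ on the sphere is the average of $f$ over $\{Z:Zv=y\}$. It therefore satisfies the same inequality.

Write $y=a\sin\phi+\omega\cos\phi$, where $|\phi|\le\pi/2$ and $\omega\perp a$ is a unit vector. Let $g(\phi)$ be the average over $\omega$ of the density of $y$. Rotating in the plane of $a$ and $\omega$ yields

$$g(\phi+s)+g(\phi-s)\ge2e^{-\|C\|s^2}g(\phi)\qquad\text{if }|\phi|+|s|<\pi/2.$$

The density of $\phi$ is proportional to $\tilde g(\phi)=g(\phi)\cos^{D-2}\phi$. Take $s=\frac12(D+\|C\|)^{-1/2}$. For $|\phi|\le s/2$,

$$\begin{aligned}\tilde g(\phi+s)+\tilde g(\phi-s)&\ge2\cos^{D-2}(3s/2)\,e^{-\|C\|s^2}g(\phi)\\&\ge2\left(1-\tfrac98(D+\|C\|)s^2\right)g(\phi)\ \ge\ \tilde g(\phi).\end{aligned}$$

Integrating over $|\phi|\le s/2$ shows that $\Pr(|\phi|\ge s/2)\ge1/2$. Hence $\mathbb E\sin^2\phi\ge\frac12\sin^2(s/2)\ge s^2/10$. $\square$

### 3.3 The Decay Theorem

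Fix a unit vector $b$, and let $u=B_q^Tb$ be the solution of $B_qu=b$. A *strategy* chooses vectors adaptively. After choosing $v$, it receives all the products $B_1v,\dots,B_qv$. Write $P_V$ for the orthogonal projection onto a subspace $V$, and put $\alpha=1/8000$.

**Theorem 3.3** *Let a strategy choose at most $p\le m/2$ vectors, and let $V$ be their span. Let $\mathcal G$ be the event that $\|B_j\|\le3/2$ for all $j$. Then*

$$\mathbb E\big[1_{\mathcal G}\|P_Vu\|^2\big]\le p\left((1-\alpha)^q+\frac2m\right). \tag{3.3}$$

*Consequently,*

$$\Pr\big(\|P_Vu\|>\tfrac12\big)\le4p\left((1-\alpha)^q+\frac2m\right)+qe^{-2m}. \tag{3.4}$$

*Proof* By fixing its seed, we may assume that the strategy is deterministic. By linearity, and by adding queries if necessary, we may assume that it chooses exactly $p$ orthonormal vectors $v_1,\dots,v_p$. Let $\mathcal T_i$ be the record of the first $i$ queries and answers, and let $V_i=\operatorname{span}(v_1,\dots,v_i)$. For (3.3), it suffices to show that

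$$\mathbb E\big[1_{\mathcal G}\langle v_{i+1},u\rangle^2\mid\mathcal T_i\big]\le(1-\alpha)^q+2/m,\qquad 0\le i<p. \tag{3.5}$$

*Step 1: reduction to an orbit.* Let $\Gamma_i$ be the compact group of tuples $Q=(Q_1,\dots,Q_q)$ of orthogonal matrices that fix $V_i$ pointwise. It acts by $BQ=(B_1Q_1,\dots,B_qQ_q)$.

Under the reference measure $\nu$, the conditional law of $B$ given $\mathcal T_i$ is almost surely $\Gamma_i$-invariant. For $i=0$ this is Lemma 3.1(ii). Given $\mathcal T_{i-1}$, the vector $v_i$ and the subgroup $\Gamma_i\subset\Gamma_{i-1}$ are fixed, and the new answer $(B_jv_i)_j$ is a $\Gamma_i$-invariant statistic. Conditioning an invariant law on an invariant statistic preserves invariance, which completes the induction.

Now fix $\mathcal T_i$. This fixes $v=v_{i+1}\in V_i^\perp$. Put $f(B)=1_{\mathcal G}(B)\langle v,B_q^Tb\rangle^2$. By Bayes' formula and invariance, the left side of (3.5) equals

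$$\frac{\mathbb E_\nu[fw\mid\mathcal T_i]}{\mathbb E_\nu[w\mid\mathcal T_i]}=\frac{\mathbb E_\nu\big[\int_{\Gamma_i}f(BQ)w(BQ)\,dQ\mid\mathcal T_i\big]}{\mathbb E_\nu\big[\int_{\Gamma_i}w(BQ)\,dQ\mid\mathcal T_i\big]}.$$

So it is enough to bound, for each fixed $B$, the mean of $f(BQ)$ when $Q\in\Gamma_i$ has density proportional to $w(BQ)$. The event $\mathcal G$ is invariant, so we may assume $B\in\mathcal G$.

*Step 2: independent increments.* Put $Q_0=I$ and $Z_j=Q_{j-1}Q_j^T$. This change of variables preserves Haar measure on $\Gamma_i$, and

$$w(BQ)=\prod_{j=1}^q\exp\big(\operatorname{tr}(\beta B_j^TB_{j-1}Z_j)\big),\qquad (B_qQ_q)^Tb=Z_1\cdots Z_qu.$$

Thus the $Z_j$ are independent. Restrict them to $V_i^\perp$, which has dimension $D\ge m/2$. Each has a density as in Lemma 3.2, where $C$ is the compression of $\beta B_j^TB_{j-1}$ to $V_i^\perp$. One of $B_j,B_{j-1}$ is orthogonal, so $\|C\|\le96m\le192D$. Therefore, for every unit $a\in V_i^\perp$,

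$$\Lambda:=\mathbb E[Z_j^Taa^TZ_j]\succeq(\alpha/D)I\ \text{ on }V_i^\perp,\qquad\operatorname{tr}\Lambda=1. \tag{3.6}$$

*Step 3: contraction.* Let $u'=u-P_{V_i}u$. Define $\Sigma_{q+1}=u'u'^T$ and $\Sigma_j=\mathbb E[Z_j\Sigma_{j+1}Z_j^T]$. These are positive semidefinite operators on $V_i^\perp$ with trace at most 1. By (3.6), $\Lambda-(\alpha/D)I$ is positive semidefinite with trace $1-\alpha$. Hence

$$a^T\Sigma_ja=\operatorname{tr}(\Sigma_{j+1}\Lambda)\le(1-\alpha)\|\Sigma_{j+1}\|+\alpha/D.$$

Iterating gives $\|\Sigma_1\|\le(1-\alpha)^q+1/D$. By independence, the mean of $f(BQ)$ is $v^T\Sigma_1v$. This proves (3.5).

Finally, $\mathcal G$ holds when all increments have norm at most $1/2$. So (3.4) follows from Markov's inequality and Lemma 3.1(i). $\square$

The term $2/m$ is of the size that a blind guess achieves. Whatever was asked before, knowledge of $B_0$ and access to the intermediate matrices add at most $(1-\alpha)^q$ to the bound (3.5).

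## 4 Lower Bounds

In this section, we treat the global and local phases separately and then combine them. Constants $C$ are absolute, and $n\ge n_0$ with $n_0$ sufficiently large. In Sects. 4.1 and 4.2, $p$ is an integer with $2\le p\le n/1000$, and

$$X=N_J+N_F/p\ge1.$$

In each construction, $F$ is random and independent of the seed. We fix the seed and show that, with probability at least $3/4$, the problem lies in the class and the algorithm fails. Averaging over seeds then contradicts a success probability of $1/2$ on every problem. We regard the algorithm as stopping within its budgets on every sequence of answers.

Fix smooth functions $\sigma,\chi:\mathbb R\to[0,1]$. Let $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Let $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1,\infty)$. Write $e_1$ for the first coordinate vector.

### 4.1 The Global Phase

Let $q$ be the least even integer with $(1-\alpha)^q\le1/(400p)$. Then $q\le C\log p$. For $m\in\{n-1,n\}$, (3.4) gives

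$$\Pr(\|P_Vu\|>1/2)\le1/32. \tag{4.1}$$

Interpolate the chain by

$$B(s)=I+\sum_{j=1}^q\sigma(s-j+1)(B_j-B_{j-1}). \tag{4.2}$$

Then $B(s)=I$ for $s\le0$ and $B(s)=B_q$ for $s\ge q$. Call the chain *good* if all its increments have norm at most $1/2$. For a good chain, each $B(s)$ is within $1/2$ of an orthogonal matrix, and $B'$ and $B''$ are bounded by absolute constants.

**Lemma 4.1** *If $h\le e^{n/10}$ and an algorithm solves $\mathcal F(n,h)$, then $h\le CX\log p$.*

*Proof* *Step 1: the problem.* Put $m=n-1$ and $\ell=2q+1$. For $i=1,\dots,S$, let the data $\omega_i$ consist of a chain $B^i$ and a uniform unit vector $b_i\in\mathbb R^m$, all independent. Set

$$u_i=(B_q^i)^Tb_i,\qquad c_1=0,\qquad c_{i+1}=c_i+3u_i.$$

The $u_i$ are independent and uniform on the sphere. For $\tau=(i-1)\ell+s$ with $0\le s\le\ell$, define

$$A(\tau)=B^i(\min\{s,\ell-s\}),\qquad\gamma(\tau)=c_i+3\sigma(s-q)u_i.$$

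Thus stage $i$ runs the matrix from $I$ to $B^i_q$, moves $\gamma$ by $3u_i$, and runs the matrix back. Extend $A$ and $\gamma$ as constants outside $[0,S\ell]$. Both are smooth.

With $T=S\ell+1$ and $x=(\tau,y)\in\mathbb R\times\mathbb R^m$, put

$$F(x)=\Big(\tau-T,\ \ e_1+\chi(\|y-\gamma(\tau)\|^2)\big[A(\tau)(y-\gamma(\tau))-e_1\big]\Big). \tag{4.3}$$

Near any point with $\|y-\gamma(\tau)\|>1$, this map equals $\hat F(x)=(\tau-T,e_1)$.

Suppose that all chains are good. Then $\|F''\|\le L_0$ for an absolute constant $L_0\ge1$. We have $F(0)=(-T,0)$, and the Newton path is $(\tau,\gamma(\tau))$, $0\le\tau\le T$. Along it,

$$J=\begin{pmatrix}1&0\\-A\gamma'&A\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}1&0\\\gamma'&A^{-1}\end{pmatrix}.$$

So $\|J^{-1}\|\le1/\mu_0$ for an absolute constant $\mu_0\le1$. Put $\kappa=L_0/\mu_0^2\ge 1$ and

$$S=\lfloor(h/\kappa-1)/\ell\rfloor.$$

After the scaling (1.4), the problem lies in $\mathcal F(n,h)$. The scaling multiplies residuals by $\kappa$, so any output with $\|F(x)\|\ge1$ is a failure.

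If $X+1>S/2$, then $h\le CX\log p$, as claimed. We assume $X+1\le S/2$ and derive a contradiction.

*Step 2: a simulation.* Treat the output point as one further Jacobian query. The simulation keeps one stage $i$ open, starting with $i=1$. It also keeps a subspace $V$, which is reset to $\{0\}$ whenever a stage opens. A query at $(\tau,y)$ is handled as follows.

1. Add $v=y-c_i$ to $V$, and obtain $B^i_1v,\dots,B^i_qv$.
2. If $\|P_Vu_i\|>1/2$, call the stage *lucky*, close it, and handle the same query in the next stage.
3. Otherwise, answer from $F$ if $\tau<i\ell$, and from $\hat F$ if $\tau\ge i\ell$. Then close the stage if this was a Jacobian query or the $p$-th query of the stage.

Closing a stage opens the next one. The simulation ends when stage $S$ closes or the output has been handled. Its run up to the closing of stage $i$ depends only on $\omega_1,\dots,\omega_i$. Every query answered in stage $i$ satisfies

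$$\|y-c_{i+1}\|=\|v-3u_i\|\ge3\operatorname{dist}(u_i,V)\ge3\sqrt3/2>2. \tag{4.4}$$

*Step 3: few stages are lucky.* Condition on $\omega_1,\dots,\omega_{i-1}$ and $b_i$. We claim that every function value returned in stage $i$ is determined by the products obtained in rule 1. This is clear for $\tau\le(i-1)\ell$ and for $\tau\ge i\ell$. Otherwise write $\tau=(i-1)\ell+s$.

If $s\ge q+1$, then $\gamma(\tau)=c_{i+1}$, and the value is $\hat F(x)$ by (4.4). If $s<q+1$, put $a=3\sigma(s-q)$. Whenever $a\ne0$, we have $A(\tau)=B_q^i$. Therefore

$$A(\tau)(y-\gamma(\tau))=A(\tau)v-ab_i,\qquad\|y-\gamma(\tau)\|^2=\|v\|^2-2a\langle B_q^iv,b_i\rangle+a^2.$$

Together with (4.2), this proves the claim.

A Jacobian query closes the stage, so its answer affects no later vector in that stage. The vectors of stage $i$ therefore form a strategy in the sense of Theorem 3.3. By (4.1), the stage is lucky with probability at most $1/32$. By Markov's inequality, fewer than $S/2$ stages are lucky with probability at least $15/16$.

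Rule 3 closes at most $X+1\le S/2$ stages. So with probability at least $15/16$, the output is answered by rule 3 in some stage $i\le S$.

*Step 4: the answers are correct.* A uniform unit vector $u\in\mathbb R^m$ satisfies

$$\Pr\big(|\langle u,\xi\rangle|>\|\xi\|/2\big)\le2e^{-m/8} \tag{4.5}$$

for each fixed $\xi$ [1, Lemma 2.2]. Outside this event, $\|\xi-au\|\ge\frac{\sqrt3}2\max\{\|\xi\|,a\}$ for all $a\ge0$.

Consider a query answered in stage $i$ with $\tau\ge i\ell$, and condition on $\omega_1,\dots,\omega_i$. Then $\gamma(\tau)=c_l+au_l$, where $l\ge i+1$ and $a\in[0,3]$ are fixed. If $l=S+1$, the second term is absent.

If $l=i+1$, then $\|y-c_l\|>2$ by (4.4). If $l>i+1$, the same inequality follows from (4.5) for $u_{l-1}$ and $\xi=y-c_{l-1}$, except with probability $2e^{-m/8}$. A second use of (4.5), for $u_l$, gives $\|y-\gamma(\tau)\|>1$. Thus $F=\hat F$ near the query, except with probability $4e^{-m/8}$.

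There are at most $pS/2$ queries. The probability that some answer is wrong, or that some chain is not good, is therefore at most

$$2pSe^{-m/8}+Sqe^{-2m}.$$

Since $Sq\le h\le e^{n/10}$, this is below $1/8$ for $n\ge n_0$.

With probability at least $3/4$, then, the scaled problem lies in the class, the simulation is the true run, and the output is answered by rule 3. At the output, either $\tau<S\ell=T-1$ or $F=\hat F$. In both cases $\|F\|\ge1$, which is the required contradiction. $\square$

### 4.2 The Local Phase

**Lemma 4.2** *If an algorithm solves $\mathcal F(n,h)$, then $\log\log(1/\varepsilon)\le CX\log p$.*

*Proof* *Step 1: the problem.* Let $S=\lfloor X\rfloor+1$, and let $W_1,\dots,W_S$ be independent Haar matrices in $O(n)$. Put $\psi_i(y)=\chi(\|y\|^2)(W_iy-e_1)$. Its first two derivatives are bounded by an absolute constant $C_0\ge1$. Set $\delta=1/(8C_0)$, $r_1=\delta$, $c_1=0$, $A_1=I$, and

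$$K_i=I+\delta r_iW_i,\quad A_{i+1}=A_iK_i,\quad c_{i+1}=c_i+\delta r_i^2K_i^{-1}e_1,\quad r_{i+1}=r_i^{7p}.$$

Then $\|A_i\|$, $\|K_i\|$ and $\|K_i^{-1}\|$ are at most 2. Let $\mathcal B_i$ be the closed ball with center $c_i$ and radius $r_i$. Every point of $\mathcal B_{i+1}$ is within $r_i/2$ of $c_i$. Define

$$\Phi_i(x)=x+\sum_{l=1}^i\delta r_l^2A_l\,\psi_l\big((x-c_l)/r_l\big),\qquad F=2\Phi_S.$$

By induction, $\Phi_i(x)=A_{i+1}(x-c_{i+1})$ on $\mathcal B_{i+1}$. Hence $x^*=c_{S+1}$ is a zero of $F$.

We have $\|\Phi_S'-I\|\le2C_0\delta\sum_lr_l\le1/2$. So $F$ is a diffeomorphism with $\|F(x)-F(x')\|\ge\|x-x'\|$. The second derivative of the $l$-th summand has norm at most $1/4$ and vanishes outside the shell $r_l/2<\|x-c_l\|<r_l$. These shells are disjoint, so $\|F''\|\le1$. Also $\|F(0)\|\le3\|x^*\|\le1$. Thus $F\in\mathcal F(n,h)$.

*Step 2: a simulation.* In stage $i$, answer every query from $2\Phi_i$. Close the stage after a Jacobian query or after $p$ queries. Since $X<S$, the output, treated as a last query, falls in a stage $i\le S$.

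Given $W_1,\dots,W_{i-1}$, a function value in stage $i$ is determined by the product $W_i(x-c_i)$. So the vectors $x-c_i$ of this stage lie in a space $V_p$, where $V_j=\operatorname{span}(v_1,\dots,v_j)$ and the $v_j$ are orthonormal adaptive queries to $W_i$.

Let $\rho_j=\operatorname{dist}(e_1,K_iV_j)$, so that $\rho_0=1$. Computing a Gram determinant in two orders gives

$$\rho_j\operatorname{dist}(K_iv_j,K_iV_{j-1})=\rho_{j-1}\operatorname{dist}(K_iv_j,K_iV_{j-1}+\mathbb Re_1).$$

Let $\Pi_j$ project onto the orthogonal complement of $V_j+W_iV_{j-1}+\mathbb Re_1$, and put $\xi_j=\|\Pi_jW_iv_j\|$. The identity shows that $\rho_j\ge\rho_{j-1}\delta r_i\xi_j/2$.

Given the earlier answers, $W_iv_j$ is uniform on the unit sphere of $(W_iV_{j-1})^\perp$. This space has dimension $D\le n$ and contains the range of $\Pi_j$, which has dimension $D'\ge n-2p$. Thus $\xi_j^2$ has a beta distribution, and the conditional mean of $\xi_j^{-2}$ is $(D-2)/(D'-2)\le4$. Markov's inequality gives

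$$\Pr\Big(\prod_{j=1}^p\xi_j<r_i^p\Big)\le(4r_i^2)^p\le4r_i^2.$$

The sum of these probabilities over $i$ is at most $1/8$. Outside these events, every query $x$ of stage $i$ satisfies

$$\|x-c_{i+1}\|\ge\tfrac12\|K_i(x-c_i)-\delta r_i^2e_1\|\ge\tfrac12\delta r_i^2\rho_p\ge(\delta r_i^2/2)^{p+1}\ge r_i^{4p+4}\ge2r_{i+1}.$$

Since $F=2\Phi_i$ outside $\mathcal B_{i+1}$, all answers are then correct. Since $x^*\in\mathcal B_{i+1}$, the residual at the output is at least $r_{S+1}=\delta^{(7p)^S}$.

An algorithm that solves the class must therefore have $\varepsilon\ge\delta^{(7p)^S}$. This gives

$$\log\log(1/\varepsilon)\le S\log(7p)+\log\log(1/\delta)\le CX\log p.\qquad\square$$

### 4.3 The Optimal Trade-off

*Proof of Theorem 1.1(b)* Lemmas 4.1 and 4.2 give (1.6) for integers $2\le p\le n/1000$. For general $p\in[2,n]$, apply this to $p'=\max\{2,\lfloor p/1000\rfloor\}$. Since $p/3000\le p'\le p$, only the constant changes. $\square$

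**Corollary 4.3** *Let $n\ge n_0$ and $h\le e^{n/10}$.*

(i) *Let a Jacobian cost $\theta\in[2,n]$ function values. The least worst-case cost of solving $\mathcal F(n,h)$ is*

$$\Theta\big(\theta+\theta H/\log\theta\big),$$

*for deterministic and for randomized algorithms.*

(ii) *With $N_J$ Jacobians, $N_J\,2^{\lceil48H/N_J\rceil}$ function values suffice. If $N_J\le cH/2$, every randomized algorithm needs*

$$N_F\ge N_J\min\big\{n,\,2^{cH/(2N_J)}\big\}.$$

*Proof* For the upper bounds, take $t=\lfloor\log\theta\rfloor$ and $t=\lceil48H/N_J\rceil$ in (1.5).

An algorithm with worst-case cost $Y$ has $Y\ge\theta$, and it respects the budgets $N_F=Y$ and $N_J=Y/\theta$. So (1.6) with $p=\theta$ gives $2Y/\theta\ge cH/\log\theta$. For (ii), take $p=\min\{n,2^{cH/(2N_J)}\}$. The right side of (1.6) is then at least $2N_J$. $\square$

The maps (4.3) are singular away from the Newton path. The last result shows that working from the initial Jacobian alone remains expensive when the Jacobian is nonsingular everywhere.

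**Proposition 4.4** *Let $n\ge n_0$. Suppose that a randomized algorithm evaluates no Jacobian other than $J(0)$ and solves the subclass of $\mathcal F(n,h)$ with $\|J(x)^{-1}\|\le1$ for all $x\in\mathbb R^n$. Then, for an absolute constant $c'>0$,*

$$N_F+2\ge\min\big\{n/1000,\ 2^{c'h^{1/4}}\big\}.$$

*Proof* Let $p=N_F+2$, and assume $p\le n/1000$. Take $q$ and $B(s)$ as in Sect. 4.1, with $m=n$ and $b=e_1$. For a good chain, define $\Phi(0)=0$ and

$$\Phi(x)=\|x\|\,\frac{B(\|x\|-1)x}{\|B(\|x\|-1)x\|},\qquad F(x)=\Phi(x)-(q+2)e_1.$$

The map $\Phi$ preserves norms. It equals $x$ for $\|x\|\le1$ and $B_qx$ for $\|x\|\ge q+1$. Its inverse is given by the same formula with $B^{-1}$ in place of $B$.

On the shell $1\le\|x\|\le q+1$, the quotients in both formulas have first and second derivatives bounded by absolute constants. Hence $\|\Phi''\|$ and $\|(\Phi^{-1})'\|$ are at most $Cq$ everywhere. After the scaling (1.4) with $L=1/\mu=Cq\ge1$, the problem lies in the subclass if $h\ge C^3q^3(q+2)$.

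The matrix $J(0)=I$ gives no information, and each value $F(x)$ is determined by the products $B_jx$. A successful output satisfies $\|F(x)\|\le1/4$. It therefore has $\|x\|>q+1$ and $\|x-(q+2)u\|\le1/4$. Counting it as a query gives $\|P_Vu\|>1/2$, which by (4.1) has probability at most $1/32$.

The chain is good with probability at least $1-qe^{-2n}$. So the algorithm can solve the subclass only if $h<C^3q^3(q+2)$. Since $q\le C\log p$, the claim follows. $\square$

## 5 Conclusion

For square systems with a Lipschitz Jacobian and a regular Newton path, we have determined the trade-off between Jacobian and function evaluations up to constant factors, provided that $n\ge n_0$ and $h\le e^{n/10}$. Spending $p$ function values per Jacobian, with $2\le p\le n$, saves a factor of order $\log p$ in both the global and the local phase. Randomization does not improve this factor.

The results concern evaluation counts in exact arithmetic. The constants are large, and we make no claim about the practical speed of Algorithm 1. For Jacobians that are nonsingular everywhere, Proposition 4.4 does not match the upper bound. The global trade-off for rank-deficient systems under an error bound is not treated here.
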